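# A Short Proof of the Earliest Arrival Theorem for Series-Parallel Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ruzika, Sperber, and Steiner showed that, in discrete time, repeating greedily chosen shortest paths gives an earliest arrival flow on a two-terminal series-parallel graph. We prove their theorem by a single induction which splits a time window at the middle node of each series composition. The proof needs no residual networks, no duality theorem, and no result on minimum cost flows.

**Keywords:** dynamic network flows, earliest arrival flows, temporally repeated flows, series-parallel graphs, greedy algorithms

## 1 Introduction

In a *dynamic network flow*, crossing an arc takes time. Such flows model transport and evacuation, where it matters both how much arrives and when. The *maximal dynamic flow problem* asks for the largest amount that can reach a sink by a deadline $T$. An *earliest arrival flow* attains this optimum for all deadlines $\theta \le T$ at once.

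Ford and Fulkerson [8] reduce the first problem to a static minimum cost flow problem, and obtain an optimal solution which repeats a fixed set of paths over time. Gale [9] proves that earliest arrival flows exist for one source and one sink. Minieka [11] and Wilkinson [13] construct them by successive shortest augmenting paths. These paths may traverse arcs backwards, and there may be exponentially many of them.

Ruzika, Sperber, and Steiner [12] show that on series-parallel graphs a polynomial greedy algorithm suffices, and that the resulting flow is temporally repeated. Anapolska et al. [2] apply this theorem to flows of minimum peak cost. The proof in [12] rests on four earlier results: the theorem of Bein, Brucker, and Tamir [3] that the greedy algorithm finds minimum cost flows on these graphs, the reduction of Ford and Fulkerson, the negative cycle criterion, and a result of Minieka. It then analyzes cycles in a static residual network and paths in a time-expanded one.

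That proof can be shortened in two ways, both of which we regard as known. One may combine [3] with [8] separately for each deadline. Alternatively, a simple augmenting path in a series-parallel graph never traverses an arc backwards (cf. Duffin [7]), so the method of Minieka and Wilkinson becomes the greedy algorithm. Either way, one needs a theorem on minimum cost flows and a second theorem which turns static optimality into dynamic optimality. Related one-way properties of cuts in series-parallel graphs appear in recent work on Nash flows over time [5, 6].

**Our Contribution** We prove the theorem of [12], for arbitrary tie-breaking and with the same running time, without either of these two steps. Flow that crosses a series composition within a time window reaches the middle node either before a chosen moment or not. It therefore crosses the first part early or the second part late. The last greedy path through the composition tells us which moment to choose. The only outside fact in the optimality proof is that a flow decomposes into paths.

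Induction over the compositions, and the observation that greedy paths are greedy within each part, go back to Bein et al. [3]; see also Hoffman [10] and Booth and Tarjan [4]. Unrolled down to single arcs, our windows describe a cut in the time-expanded network of the kind used in [8]. What we add is the direct construction of these windows, which bounds every dynamic flow in one pass.

**Road Map** Section 2 fixes the model and states the algorithm. Section 3 contains the proof, and Section 4 closes with a summary.

## 2 Preliminaries and Notation

Let $G=(N,A)$ be an acyclic directed graph with source $s$ and sink $t$, possibly with parallel arcs. Each arc $a$ has a capacity $u_a\in\mathbb N_0$ and a transit time $\tau_a\in\mathbb N_0$. Paths are directed, and the *length* of a path $P$ is $\tau(P)=\sum_{a\in P}\tau_a$.

A *feasible dynamic flow* with time horizon $T\in\mathbb N_0$ sends an amount between $0$ and $u_a$ into arc $a$ at each time $\sigma\in\{0,\dots,T-\tau_a\}$, and nothing at other times. This amount reaches the head of $a$ at time $\sigma+\tau_a$. Flow reaching a node other than $s$ and $t$ leaves it at once or, if storage is permitted, at a later time. Our proof covers both conventions. The *value* of the flow is the total amount reaching $t$, and a flow of largest value is *maximal*. An *earliest arrival flow* maximizes the amount that has reached $t$ by time $\theta$ for every $\theta\in\{0,\dots,T\}$.

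A dynamic flow is a static flow in the acyclic time-expanded network, which has a copy of every node for every time step. It is therefore a finite sum of flows on paths from copies of $s$ to copies of $t$ (see [1]). We call these summands *packets*. A packet is an amount of flow which follows one $s$-$t$-path and enters each of its arcs at one specified time.

A *series-parallel graph* has a start terminal and an end terminal. It is a single arc from the former to the latter, or it arises from disjoint series-parallel graphs $K_1,K_2$ in one of two ways. The *parallel composition* merges their start terminals and merges their end terminals. The *series composition* merges the end terminal of $K_1$ with the start terminal of $K_2$ into a *middle node*, and keeps the other two terminals.

From now on, $G$ is series-parallel with terminals $s$ and $t$. We fix one construction of $G$ and call the graphs occurring in it *components*. A *route* of a component $K$ is a path in $K$ from its start terminal to its end terminal. The routes of a parallel composition are the routes of its two parts. The routes of a series composition are the concatenations of a route of $K_1$ with a route of $K_2$. Descending from $G$ to $K$, we see that if an $s$-$t$-path $P$ contains an arc of $K$, then its part $P\cap K$ in $K$ is a route of $K$. Replacing this part by any other route of $K$ gives another $s$-$t$-path.

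Algorithm 1 is the greedy method of [3] with the stopping rule of [12]. It agrees with Algorithm 2 of [12], except that it omits iterations which send nothing. A path is *available* as long as all its arcs have remaining capacity $r_a>0$.

---

**Algorithm 1** Greedy Paths

**Input:** Series-parallel graph $G$ with capacities $u$, transit times $\tau$, and time horizon $T$.

**Output:** Pairs $(P_k,v_k)$ for $k=1,\dots,q$.

1. $r:=u$ and $k:=0$
2. **while** some available $s$-$t$-path has length at most $T$ **do**
3. &emsp; $k:=k+1$
4. &emsp; Choose a shortest available $s$-$t$-path $P_k$, breaking ties arbitrarily
5. &emsp; $v_k:=\min\{r_a \mid a\in P_k\}$
6. &emsp; $r_a:=r_a-v_k$ for all $a\in P_k$
7. **end while**

---

Every iteration exhausts an arc, so $q\le |A|$. To implement the algorithm, sort each bundle of parallel arcs by transit time once, and consider only the shortest available arc of each bundle. Since $G$ is planar, there are $O(|N|)$ bundles, so a scan in topological order finds $P_k$ in time $O(|N|)$. This gives the running time $O(|N|\cdot|A|+|A|\log|A|)$ stated in [3, 12].

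The output describes the *temporally repeated flow* $x$ which sends $v_k$ units along $P_k$, without waiting, at each of the times $0,\dots,T-\tau(P_k)$. At any one time, at most $\sum_{k:\,a\in P_k}v_k\le u_a$ units enter arc $a$. Hence $x$ is feasible, and its value is

$$\sum_{k=1}^q v_k\,\bigl(T+1-\tau(P_k)\bigr). \tag{1}$$

## 3 Optimality of the greedy flow

For a component $K$, let $I(K)$ be the set of indices $k$ such that $P_k$ contains an arc of $K$. Call a path *open* if it is still available when the algorithm stops. For $k\in I(K)$, the greedy choice gives

$$\tau(P_k\cap K)\le\tau(Q)\quad\text{if $Q$ is an open route of $K$, or $Q=P_l\cap K$ with $l\in I(K)$, $l\ge k$.} \tag{2}$$

Indeed, remaining capacities never increase, so $Q$ was available when $P_k$ was chosen. If $Q$ were shorter than $P_k\cap K$, substituting it would have given a shorter available $s$-$t$-path.

**Theorem 1.** *On a series-parallel graph, the flow $x$ obtained from any run of Algorithm 1 is a maximal dynamic flow for the time horizon $T$.*

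*Proof.* Call $w\in\mathbb N_0$ a *threshold* of a component $K$ if

$$\tau(P_k\cap K)\le w\ \text{ for all } k\in I(K)\qquad\text{and}\qquad w\le\tau(Q)\ \text{ for all open routes $Q$ of $K$},$$

and put

$$B(K,w):=\sum_{k\in I(K)}v_k\,\bigl(w-\tau(P_k\cap K)\bigr).$$

Take any feasible dynamic flow and split it into packets. A packet *crosses $K$ during* $[\alpha,\beta)$ if it follows a route of $K$, leaving the start terminal at time $\alpha$ or later and reaching the end terminal before time $\beta$.

> *Claim:* If $w$ is a threshold of $K$ and $\alpha$ is an integer, then at most $B(K,w)$ units of flow cross $K$ during $[\alpha,\alpha+w)$.

The claim implies the theorem. By Line 2 of the algorithm, $T+1$ is a threshold of $G$. Every packet crosses $G$ during $[0,T+1)$, and $B(G,T+1)$ is the value (1) of $x$. We prove the claim by induction on $K$.

*Single arc $a$.* If $w\le\tau_a$, no packet crosses in time. Also $B(K,w)=0$, because $w=\tau_a$ or $I(K)$ is empty. If $w>\tau_a$, then $a$ is not open, so $\sum_{k\in I(K)}v_k=u_a$ and $B(K,w)=u_a(w-\tau_a)$. A crossing packet enters $a$ at one of the $w-\tau_a$ times $\alpha,\dots,\alpha+w-\tau_a-1$, and each of these admits at most $u_a$ units.

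*Parallel composition.* Every route of $K_1$ or $K_2$ is a route of $K$, so $w$ is a threshold of both parts. A packet crossing $K$ crosses $K_1$ or $K_2$ during the same window. Since $I(K)$ is the disjoint union of $I(K_1)$ and $I(K_2)$, the total amount is at most $B(K_1,w)+B(K_2,w)=B(K,w)$.

*Series composition.* Here $I(K)=I(K_1)=I(K_2)$. For $i=1,2$, let $\lambda_i$ be the length of $P_l\cap K_i$, where $l$ is the largest index in $I(K)$, and let $\lambda_i=0$ if $I(K)$ is empty. Let $\rho_i$ be the least length of an open route of $K_i$, and let $\rho_i=\infty$ if there is none. By (2), we have $\lambda_i\le\rho_i$, and every integer in $[\lambda_i,\rho_i]$ is a threshold of $K_i$. Since $w$ is a threshold of $K$,

$$\lambda_1+\lambda_2\;\le\; w\;\le\;\rho_1+\rho_2 .$$

Hence $w=w_1+w_2$ with thresholds $w_i\in[\lambda_i,\rho_i]$ of $K_i$; for instance, take $w_1=\min\{\rho_1,\,w-\lambda_2\}$.

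Consider a packet which crosses $K$ during $[\alpha,\alpha+w)$. If it reaches the middle node before time $\alpha+w_1$, it crosses $K_1$ during $[\alpha,\alpha+w_1)$. Otherwise it crosses $K_2$ during $[\alpha+w_1,\alpha+w_1+w_2)$. The total amount is therefore at most $B(K_1,w_1)+B(K_2,w_2)=B(K,w)$. ∎

The earliest arrival property follows because a run for the horizon $T$ begins with a run for each smaller horizon.

**Theorem 2** (Ruzika, Sperber, and Steiner [12, Theorem 2]). *On a series-parallel graph, the temporally repeated flow $x$ obtained from any run of Algorithm 1 is an earliest arrival flow for the time horizon $T$.*

*Proof.* Fix $\theta\in\{0,\dots,T\}$. By (2) with $K=G$, the lengths $\tau(P_k)$ are nondecreasing, so the chosen paths of length at most $\theta$ form an initial segment $P_1,\dots,P_p$. After iteration $p$, no available $s$-$t$-path has length at most $\theta$. The first $p$ iterations are thus a complete run of Algorithm 1 for the horizon $\theta$. The temporally repeated flow of this run is exactly the part of $x$ which arrives by time $\theta$, and it is maximal by Theorem 1.

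In any other feasible flow, the packets arriving by time $\theta$ form a feasible flow with horizon $\theta$. Their total amount is therefore no larger. ∎

## 4 Conclusion

On two-terminal series-parallel graphs, the earliest arrival property of the greedy flow follows from one counting argument. A time window passes unchanged to both parts of a parallel composition and is cut in two at a series composition. At a single arc, the bound is its capacity times the number of usable entry times. These bounds add up to exactly the amount which the greedy flow delivers.
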